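# The sign of plasticity in Hopfield networks: an error floor for Hebbian schedules and universality of signed schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Hopfield network that stores $\alpha N$ random patterns and whose synapses carry an online plastic component of time-dependent strength $k(t)$. We ask how well a pattern can be retrieved from a random cue of overlap $M_0\in(0,1)$ when the whole schedule $k(\cdot)$ is optimized, and we prove that the answer is governed by its sign.

If $k\ge0$, then in the limit $N\to\infty$ at fixed time the fraction of wrong neurons stays above an explicit positive floor that depends only on $\alpha$ and $M_0$. The floor is the same for all times, schedules, gains and odd sigmoidal activations. It is asymptotically attained as $\alpha\to0$.

If $k$ may change sign, the continuous-time $\tanh$ network is universal. It can reproduce the decisions of any sign-symmetric first-order algorithm without ties, on all but an arbitrarily small fraction of the neurons, and then hold them forever. In particular, for $M_0\ge0.9$ the error can be made arbitrarily small at every load $\alpha\le1$. These schedules do not depend on $N$ or on the patterns, but they use very strong pulses and a linearly growing final phase.

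## I. Introduction

The statistical mechanics of associative memory was built on the assumption that synapses do not change while a pattern is being recalled [1,2]. Recent work has dropped this assumption. Clark and Abbott [3] added a decaying, activity-dependent trace to the couplings of a random network. Del Gaudio, Ghimenti and Ganguli [4] added the same trace to Hopfield couplings and found that it can trap the transient retrieval that occurs above capacity [5].

The most direct precursor of this paper is the study of Hara and Kabashima [6]. They derived a discrete-time dynamical mean-field theory (DMFT) in which the Onsager reaction and the plastic trace appear as two additive feedback kernels. Solving it numerically, they found that the retrievable load is largest at an intermediate plasticity strength. They left the analytic characterization of this optimum open.

Behind these studies lies the question of how much online plasticity can contribute to retrieval at best. To address it, we let the strength be an arbitrary function of time, as it would be under a global neuromodulatory signal [7].

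Several earlier results bear on this question. The first steps of the nonplastic dynamics were computed in Ref. [8]. Meilijson and Ruppin [9] analyzed two iterations of Bayesian, history-dependent neurons and found a slanted sigmoid to be the optimal signal. Loukianova [10] bounded from below the errors of fixed points in the binary model with fixed synapses. Nonmonotonic neurons are known to improve retrieval [11,12], and optimal first-order algorithms have been identified for spiked matrix models [13,14]. Those algorithms use freely designed nonlinearities and several registers per neuron. The plastic network has one monotone nonlinearity and one scalar control, so the results of Refs. [13,14] do not say what it can reach.

We prove two results.

* **Hebbian schedules have an error floor (Theorem 1).** When $N\to\infty$ is taken first, no nonnegative schedule brings the error below an explicit positive value at any time. This bounds the retrievable load of Ref. [6] for all plasticity strengths and time constants at once. At low load the bound is sharp, including its constant, and we give the strength that attains it.
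* **Signed schedules are universal (Theorem 2).** If anti-Hebbian episodes of unrestricted strength are allowed, the single function $k(t)$ can make the continuous-time $\tanh$ network imitate any sign-symmetric first-order algorithm whose output has no ties.

The gap between the two is large. For cue overlap $0.9$ and required final overlap $0.999$, every Hebbian schedule fails for $\alpha\ge0.12$, whereas a signed schedule succeeds for every $\alpha\le1$.

Section II defines the model. Section III proves the error floor from the DMFT equations. Section IV states the universality theorem and applies it to retrieval, and Sec. V discusses the results. Appendix A justifies the DMFT, and Appendix B constructs the schedules.

## II. Model Setup

Let $\boldsymbol\xi^1,\dots,\boldsymbol\xi^P$ be independent and uniform on $\{\pm1\}^N$, with $P/N\to\alpha>0$. The fixed couplings are
$$J_{ij}=\frac gN\sum_{\mu=1}^P\xi_i^\mu\xi_j^\mu(1-\delta_{ij}),\qquad g>0 .$$
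The target is $\boldsymbol\xi=\boldsymbol\xi^1$. The cue $\boldsymbol\sigma$ is obtained by flipping each entry of $\boldsymbol\xi$ independently with probability $(1-M_0)/2$, where $0<M_0<1$. We put $h=\operatorname{artanh}M_0$.

We use the normalizations $\langle\mathbf u,\mathbf v\rangle=N^{-1}\sum_iu_iv_i$, $\|\mathbf u\|^2=\langle\mathbf u,\mathbf u\rangle$ and $\mathbf u\otimes\mathbf u=\mathbf u\mathbf u^{\mathsf T}/N$. Matrices carry the operator norm, and functions act entrywise. There is a constant $C_J$ such that almost surely $\|J\|\le C_J$ for all large $N$.

The discrete-time model is
$$\mathbf x^{t+1}=\mathbf x^t+\gamma\big(-\mathbf x^t+(J+A^t)\phi(\mathbf x^t)\big),\qquad A^{t+1}=\rho A^t+\beta_t\,\phi(\mathbf x^t)\otimes\phi(\mathbf x^t), \tag{1}$$
and the continuous-time model is
$$\dot{\mathbf x}=-\mathbf x+(J+A)\phi(\mathbf x),\qquad \tau\dot A=-A+k(t)\,\phi(\mathbf x)\otimes\phi(\mathbf x),\qquad\tau>0. \tag{2}$$
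Both start from $\mathbf x=\boldsymbol\sigma$ and $A=0$. Equation (1) is the Euler scheme for Eq. (2) when $\rho=1-\gamma/\tau$ and $\beta_t=\tau^{-1}\int_{\gamma t}^{\gamma(t+1)}k$.

A *schedule* is a deterministic sequence $\beta_t$, or a piecewise continuous function $k(t)$, that does not depend on $N$. Constant $\beta_t$ and $\phi(x)=\tanh(cx)$ give the model of Ref. [6]. We keep the diagonal of $A$, which is $O(1/N)$ and does not affect limits at fixed time.

The error $\mathcal E_N(t)$ is the fraction of neurons with $\operatorname{sign}x_i\ne\xi_i$ at time $t$. We compare it with a scalar decision problem. Let $(\xi,\sigma)$ have the law of $(\xi_1,\sigma_1)$, let $Z$ be an independent standard Gaussian with distribution function $\Phi$, and let $Y_s=s\xi+\sqrt sZ$. Then $\mathbb E[\xi\mid\sigma,Y_s]=\tanh(h\sigma+Y_s)$. Define
$$q(s)=\mathbb E\tanh^2(h\sigma+Y_s),\qquad \mathcal E_B(s)=\tfrac12\big(1-\mathbb E|\tanh(h\sigma+Y_s)|\big).$$
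The second quantity is the Bayes error. For $s>0$ it equals $\sum_\pm\frac{1\pm M_0}2\Phi(-\sqrt s\mp h/\sqrt s)$. Lowering $s$ degrades the observation, so $q$ is nondecreasing and $\mathcal E_B$ is nonincreasing.

Relative to a uniform sign and an independent $\mathcal N(0,s)$ variable, the pair $(\sigma,Y_s)$ has density $\sqrt{1-M_0^2}\,e^{-s/2}\cosh(h\sigma+y)$. Hence
$$1-q(s)=\sqrt{1-M_0^2}\,e^{-s/2}\,\mathbb E\operatorname{sech}(h+\sqrt sZ),\qquad \mathcal E_B(s)=\tfrac12\sqrt{1-M_0^2}\,e^{-s/2}\,\mathbb Ee^{-|h+\sqrt sZ|}. \tag{3}$$

## III. DMFT Analysis of Hebbian Schedules

Define $s_0=0$ and $s_{t+1}=q(s_t)/\alpha$. This sequence increases to a limit $s_*\le1/\alpha$.

**Theorem 1.** *Let $\phi$ be odd, bounded, Lipschitz and strictly increasing.*

*(a) In model (1), let $0<\gamma\le1$, $\rho\ge0$ and $\beta_t\ge0$. For every fixed $t$, the error $\mathcal E_N(t)$ converges almost surely to a number $\mathcal E(t)\ge\mathcal E_B(s_t)$. In particular,*
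$$\mathcal E(t)\ \ge\ \mathcal E_B(s_*)\ \ge\ \mathcal E_B(1/\alpha)\ \ge\ \sqrt{1-M_0^2}\;e^{-\alpha h^2/2}\,\Phi(-\alpha^{-1/2}). \tag{4}$$

*(b) In model (2) with $k\ge0$, the limit $\mathcal E(t)$ also exists for every fixed $t$ and obeys Eq. (4).*

*(c) Fix $M_0$. The infimum of $\mathcal E(t)$ over all networks and times in (a) is $(1+o(1))\sqrt{1-M_0^2}\,\Phi(-\alpha^{-1/2})$ as $\alpha\to0$.*

The proof has three steps. We first reduce the network to a single-site process. We then show that all its order parameters are nonnegative, so that a neuron is a monotone function of its whole input history. Finally, we show that a monotone function cannot cancel the crosstalk noise.

### A. Closed DMFT equations

We state the reduction in a form that will also serve in Sec. IV. Given Lipschitz functions $f_t$, define scalar random variables recursively by
$$u^t=f_t(\sigma,z^0,\dots,z^{t-1}),\qquad z^t=m^t\xi+\eta^t .$$
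Here $\eta$ is a centered Gaussian sequence with covariance $C$, independent of $(\xi,\sigma)$, and
$$m^t=\mathbb E[\xi u^t],\qquad Q(t,r)=\mathbb E[u^tu^r],\qquad G(t,r)=\mathbb E\,\frac{\partial f_t}{\partial z^r},$$
$$C=\alpha(I-G)^{-1}Q(I-G)^{-\mathsf T},\qquad \Lambda=\alpha G(I-G)^{-1}. \tag{5}$$
The matrix $G$ is strictly lower triangular.

**Proposition 1.** *Suppose that $Q$ is nonsingular on the times $0,\dots,T$. Define vectors by*
$$\mathbf u^t=f_t(\boldsymbol\sigma,\mathbf z^0,\dots,\mathbf z^{t-1}),\qquad \mathbf z^t=g^{-1}J\mathbf u^t-\sum_{r<t}\Lambda(t,r)\mathbf u^r .$$
*Then the empirical law of $(\boldsymbol\xi,\boldsymbol\sigma,\mathbf z^0,\dots,\mathbf z^T)$ converges almost surely, in the Wasserstein-2 distance, to the law of $(\xi,\sigma,z^0,\dots,z^T)$.*

*The matrix $Q$ is nonsingular if $u^0\ne0$ and each $f_t$, $t\ge1$, is nonconstant in its last argument for all values of the others.*

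Appendix A deduces this from a known state-evolution theorem.

In model (1), $A^t\phi(\mathbf x^t)=\sum_{r<t}\beta_r\rho^{t-1-r}\langle\phi(\mathbf x^t),\phi(\mathbf x^r)\rangle\phi(\mathbf x^r)$. By induction on $t$, each inner product may be replaced by its limit at a cost $o(1)$ in norm. Proposition 1 with $u^t=\phi(x^t)$ then gives $x^0=\sigma$ and
$$x^{t+1}=(1-\gamma)x^t+\gamma\Big(gz^t+\sum_{r<t}\big[g\Lambda(t,r)+\beta_r\rho^{t-1-r}Q(t,r)\big]u^r\Big). \tag{6}$$
Nonsingularity holds because $u^{t+1}$ is strictly increasing in $z^t$. Up to the placement of $g$, Eq. (6) is the effective process of Ref. [6].

### B. Positivity of the order parameters

**Lemma 1.** *Under the assumptions of Theorem 1(a), $x^t$ is an odd nondecreasing function of $(\sigma,z^0,\dots,z^{t-1})$. All entries of $m$, $Q$, $G$ and $\Lambda$ are nonnegative, and $C\ge\alpha Q$ entrywise.*

*Proof.* A random vector is called associated if any two square-integrable nondecreasing functions of it have nonnegative covariance. A Gaussian vector with nonnegative covariances is associated [16]. Association is preserved by nondecreasing maps and by joining independent associated families [17]. The pair $(\xi,\sigma)$ is associated, because it can be realized with $\sigma=\operatorname{sign}(M_0\xi+U)$ and $U$ independent and uniform on $[-1,1]$.

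Suppose that $x^0,\dots,x^t$ are odd and nondecreasing, and that the order parameters with indices below $t$ are nonnegative. Then $(\xi,\sigma,\eta^0,\dots,\eta^{t-1})$ is associated and has a symmetric law. Each $u^r$ with $r\le t$ is an odd nondecreasing function of this vector, so it has mean zero. It follows that $m^t=\operatorname{Cov}(\xi,u^t)\ge0$ and $Q(t,r)=\operatorname{Cov}(u^t,u^r)\ge0$. Monotonicity also gives $G(t,r)\ge0$.

Since $(I-G)^{-1}=I+G+G^2+\cdots$, Eq. (5) yields $\Lambda\ge0$ and $C\ge\alpha Q$ up to index $t$. All coefficients in Eq. (6) are therefore nonnegative, and $x^{t+1}$ is odd and nondecreasing. ∎

### C. The signal available to a monotone neuron

Fix $t\ge1$, and restrict $z$, $m$, $\eta$ and $C$ to the times $0,\dots,t-1$. Define
$$S_t=\max_{\lambda\ge0}\ \big(2\lambda\cdot m-\lambda^{\mathsf T}C\lambda\big),\qquad S_0=0 .$$
This is the best signal-to-noise ratio of a combination of past inputs with nonnegative weights. It is positive for $t\ge1$, because $m^0>0$.

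**Lemma 2.** *There is a random variable $Y$ such that $(\xi,\sigma,Y)$ has the law of $(\xi,\sigma,Y_{S_t})$ and*
$$\mathbb E[\xi f]\le\mathbb E[\tanh(h\sigma+Y)f]$$
*for every bounded function $f(\sigma,z)$ that is nondecreasing in $z$.*

*Proof.* For $t=0$, take $Y=0$. Otherwise let $\lambda$ be the maximizer and put $\nu=C\lambda$. The optimality conditions are $\nu\ge m$ entrywise and $\lambda\cdot\nu=\lambda\cdot m=S_t$. Hence $Y=\lambda\cdot z$ has the required law.

The Gaussian vector $\eta_\perp=\eta-\nu(\lambda\cdot\eta)/S_t$ is independent of $(\xi,\sigma,Y)$, and
$$z=\frac{\nu}{S_t}Y-(\nu-m)\,\xi+\eta_\perp .$$
Since $\nu-m\ge0$, the conditional mean $\mathbb E[f\mid\xi,\sigma,Y]$ is nonincreasing in $\xi$. Thus $\operatorname{Cov}(\xi,f\mid\sigma,Y)\le0$, and taking expectations gives the claim. ∎

### D. The error floor

*Proof of Theorem 1(a).* For $\lambda\ge0$, the variable $u=\sum_{r\le t}\lambda_ru^r$ is nondecreasing in $z^0,\dots,z^{t-1}$. Lemma 2 with the Cauchy–Schwarz inequality, and Lemma 1, give
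$$\lambda\cdot m=\mathbb E[\xi u]\le\sqrt{q(S_t)\,\mathbb Eu^2},\qquad \lambda^{\mathsf T}C\lambda\ge\alpha\,\mathbb Eu^2 .$$
Therefore $S_{t+1}\le q(S_t)/\alpha$, and $S_t\le s_t$ by induction.

We next check that $x^t$ has a density for $t\ge1$. By Eq. (6), $x^t$ is the sum of
$$\Omega=\gamma g\sum_{r<t}(1-\gamma)^{t-1-r}\eta^r$$
and a nondecreasing function of $(\xi,\sigma,\eta)$. The regression coefficients of $\eta$ on $\Omega$ are nonnegative. Given $\xi$, $\sigma$ and the regression residual, $x^t$ is thus a function of $\Omega$ with slope at least one. Its density is at most $(2\pi\operatorname{Var}\Omega)^{-1/2}$.

Consequently $\mathcal E_N(t)$ converges. Lemma 2 with $f=\operatorname{sign}x^t$ gives
$$1-2\mathcal E(t)\le1-2\mathcal E_B(S_t)\le1-2\mathcal E_B(s_t).$$

For the last inequality in Eq. (4), shift the Gaussian variable in Eq. (3):
$$\mathbb Ee^{-|h+\sqrt sZ|}=e^{-h^2/2s}\,\mathbb E\big[e^{-\sqrt s|Z|}\cosh(hZ/\sqrt s)\big]\ge2e^{-h^2/2s}e^{s/2}\Phi(-\sqrt s).\qquad∎$$

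*Proof of Theorem 1(b).* Let $t>0$. The Euler scheme converges as $\gamma\to0$, uniformly in $N$ (Appendix A). By Lemma 1, the lower limit of $\operatorname{Var}\Omega$ is at least
$$\alpha g^2\int_0^t\!\!\int_0^te^{-(2t-r-r')}Q(r,r')\,dr\,dr' .$$
This is positive, because the continuous-time correlation $Q$ is continuous and nonnegative with $Q(0,0)>0$. The density bound therefore survives the limit. The errors converge, and Eq. (4) is inherited. ∎

The proof used only the sign of the weights $\beta_r\rho^{t-1-r}$. Part (a) thus holds for any nonnegative plasticity window.

Reference [6] measures performance by the largest load $\alpha_{\max}$ at which the overlap $1-2\mathcal E$ reaches a threshold $M_{\rm th}$. Since $\mathcal E_B(1/\alpha)$ is nondecreasing in $\alpha$, Eq. (4) gives the following bounds for all Hebbian schedules and evaluation times.

| $M_0$ | $M_{\rm th}$ | bound |
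|---|---|---|
| 0.5 | 0.95 | $\alpha_{\max}<0.29$ |
| 0.5 | 0.999 | $\alpha_{\max}<0.096$ |
| 0.9 | 0.999 | $\alpha_{\max}<0.12$ |

As $M_{\rm th}\to1$ at fixed $M_0$, it gives $\alpha_{\max}\le(1+o(1))/\big(2\ln\frac1{1-M_{\rm th}}\big)$.

### E. The optimal plasticity strength at low load

*Proof of Theorem 1(c).* The lower bound is Eq. (4). For the upper bound we realize the two-step history-dependent rule of Ref. [9] with the plastic trace.

Take $\gamma=1$, a constant strength $\beta=g\alpha b/M_0$ with fixed $b\ge0$, and $\phi(x)=\tanh(cx)$ with $c\to\infty$. Equations (5) and (6) give $u^1=\operatorname{sign}(M_0\xi+\sqrt\alpha Z)$ and
$$m^1=1-2\Phi(-M_0/\sqrt\alpha),\qquad G(1,0)=\sqrt{2/(\pi\alpha)}\;e^{-M_0^2/2\alpha},\qquad Q(1,0)=M_0m^1 .$$
At the second step,
$$x^2/g=m^1\xi+\eta^1+\alpha\big(G(1,0)+bm^1\big)\sigma,\qquad C(1,1)=\alpha\big(1+2G(1,0)Q(1,0)+G(1,0)^2\big).$$
Both $1-m^1$ and $G(1,0)$ are exponentially small in $1/\alpha$. Hence, as $\alpha\to0$,
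$$\mathcal E(2)\sim\sum_\pm\frac{1\pm M_0}2\,\Phi\big(-\alpha^{-1/2}\mp b\sqrt\alpha\big)\sim\sqrt{1-M_0^2}\,\cosh(b-h)\,\Phi(-\alpha^{-1/2}). \tag{7}$$
Choosing $b=h$ proves the claim. ∎

Equation (7) is a closed form, for this two-step network, of the trade-off between stabilization and cue imprinting observed in Ref. [6]. The optimum is $\beta=g\alpha\operatorname{artanh}(M_0)/M_0$, and it lowers the error by the factor $\sqrt{1-M_0^2}$. At low load, no other Hebbian schedule or running time does asymptotically better.

## IV. Results for Signed Schedules

### A. Universality

A *program* is a finite list of vectors that begins with $\boldsymbol\sigma$. Each later entry is either $J$ times an earlier entry, or an odd Lipschitz function of earlier entries, applied entrywise and independent of $N$. Programs are the sign-symmetric first-order algorithms in the sense of Ref. [13]. They include networks with odd nonmonotonic Lipschitz activations and message-passing algorithms with long memory.

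We call $\mathbf v$ *local* if for every $\delta>0$ some program has an entry $\mathbf v'$ with $\limsup_N\|\mathbf v-\mathbf v'\|\le\delta$ almost surely. Local vectors are closed under the two operations above and under such approximation.

**Proposition 2.** *Any finite family of local vectors, together with $\boldsymbol\xi$, almost surely has a deterministic limiting empirical law in the Wasserstein-2 distance. For $\phi(x)=\tanh(cx)$, the state $\mathbf x(t)$ of model (2) is local for every schedule and every fixed $t$.*

The proof is in Appendix A. The next theorem is a converse to the last statement.

**Theorem 2.** *Consider model (2) with $\phi(x)=\tanh(cx)$ and any $\alpha,g,c,\tau>0$ and $M_0\in(0,1)$. Let $\mathbf v$ be a local vector whose limit law has no atom at zero, and let $\delta>0$. There are a time $T$ and a real-valued schedule $k$ such that, almost surely for all large $N$,*
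$$\frac1N\#\{i:\ \operatorname{sign}x_i(t)=\operatorname{sign}v_i\ \text{ for all }t\ge T\}\ \ge\ 1-\delta .$$
*The schedule is piecewise constant before $T$ and grows linearly after $T$. It does not depend on $N$ or on the realization of the patterns and the cue.*

We explain the mechanism here and give the proof in Appendix B. Each neuron must keep all registers of the algorithm in its single variable $x_i$, an idea familiar from analog computation [18]. The difficulty is that the control cannot address individual neurons. One multiplication by $J$ takes three steps.

1. Fast pulses of alternating sign sort the neurons by $|x_i|$. An anti-Hebbian pulse pushes the group of smallest magnitude through zero. A Hebbian pulse then carries that group to a chosen place in the ordering.
2. Repeating this move produces any desired sign pattern $\boldsymbol\chi$ on the groups. It also writes a distinct label for each group into $A$.
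3. The network relaxes with $k=0$ until $x_i\approx\pm(\text{group label})+(J\boldsymbol\chi)_i$. The labels are far apart, so $x_i$ now encodes both the old registers and the new product.

### B. Retrieval up to one pattern per neuron

Define
$$F(s)=(1+s)\big[(1+s)q(s)-s\big]=s+1-(1+s)^2\big(1-q(s)\big).$$

**Corollary.** *In the setting of Theorem 2, suppose that $F(s)>\alpha s$ for all $s\ge0$. Then for every $\delta>0$ there are a signed schedule and a time $T$ such that almost surely $\sup_{t\ge T}\mathcal E_N(t)\le\delta$ for all large $N$.*

*For each $M_0$, the hypothesis holds for all sufficiently small $\alpha>0$. If $M_0\ge0.9$, it holds for all $\alpha\le1$.*

By Theorem 2, it suffices to exhibit a good program. We use a Bayesian message-passing recursion in the spirit of Refs. [13,14], with a slanted-sigmoid signal as in Ref. [9]. What is new here is that the plastic network can carry it out.

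*Proof.* In Proposition 1, start from $y^0=0$ and $a_0=0$, and take
$$u^t=(1+a_t)\tanh(h\sigma+y^t)-y^t,\qquad y^{t+1}=\frac1\alpha\Big(z^t-\sum_{r<t}G(t,r)z^r\Big),\qquad a_{t+1}=\frac{F(a_t)}\alpha .$$
The nonsingularity criterion is satisfied. We claim that $(\xi,\sigma,y^t)$ has the law of $(\xi,\sigma,Y_{a_t})$.

Assume this at time $t$, and write $a=a_t$ and $q=q(a)$. We have $\mathbb E[y^t\tanh(h\sigma+y^t)]=\mathbb E[\xi y^t]=a$ and $\mathbb E(y^t)^2=a^2+a$, so $\mathbb E(u^t)^2=F(a)$. By Eq. (5), the noise in $y^{t+1}$ is Gaussian with variance $F(a)/\alpha$.

The variable $y^t$ is a linear combination of the $z^r$ whose coefficient of $\xi$ is $a$. Hence $\sum_rG(t,r)m^r=a\,\mathbb E[\partial u^t/\partial y^t]$. The coefficient of $\xi$ in $\alpha y^{t+1}$ is therefore
$$(1+a)q-a-a\big[(1+a)(1-q)-1\big]=F(a).$$
This proves the claim.

Under the hypothesis, $a_t$ increases and cannot have a finite limit. The local vector $h\boldsymbol\sigma+\mathbf y^t$ thus has limiting error $\mathcal E_B(a_t)\to0$, and Theorem 2 applies to it.

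It remains to verify the hypothesis. The function $F$ is continuous, and it is positive because it is the mean square of a nonzero variable. Equation (3) gives $F(s)/s\to1$ as $s\to\infty$. Thus $\inf_{s>0}F(s)/s>0$.

For the explicit range, we use
$$\mathbb E\operatorname{sech}(h+\sqrt sZ)\le\mathbb E\operatorname{sech}(\sqrt sZ)\le\mathbb Ee^{-sZ^2/\pi}=(1+2s/\pi)^{-1/2}.$$
The first inequality holds because a convolution of symmetric unimodal functions peaks at zero. The second holds because $\operatorname{sech}x$ and $e^{-x^2/\pi}$ have equal integrals and cross exactly once on $(0,\infty)$, with $\operatorname{sech}$ smaller near zero.

The function $(1+s)^2e^{-s/2}(1+2s/\pi)^{-1/2}$ is largest at the positive root $s\approx2.15$ of $2s^2+(\pi-4)s=3\pi-2$. Its value there is below $2.25$. For $M_0\ge0.9$, Eq. (3) now gives $(1+s)^2(1-q(s))<2.25\sqrt{0.19}<1$, that is, $F(s)>s$. ∎

## V. Summary and Discussion

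We optimized the plastic Hopfield network over all time courses of the plasticity strength. With a nonnegative strength, both feedback kernels of the DMFT are nonnegative. Each neuron is then a monotone function of positively correlated inputs, and its usable signal-to-noise ratio cannot exceed $1/\alpha$. Hebbian plasticity can enlarge basins and trap transients [4,6], but it cannot remove the residual error.

With both signs allowed, the same synapses give the network the full power of sign-symmetric first-order computation. In the range of the Corollary, anti-Hebbian episodes are therefore both necessary and sufficient for an arbitrarily small error in model (2).

The results have three limitations. Theorem 1 takes $N\to\infty$ before $t\to\infty$. Its floor is shown to be sharp only as $\alpha\to0$. Theorem 2 is an existence result: its pulses are extremely strong and finely timed, and we do not propose them as a biological protocol.

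It remains open how much of the gap between the two theorems can be closed when $|k|$ is bounded. The exact Hebbian optimum at moderate load is also open.

## Appendix A: The Large-System Limit

**State evolution.** We use the following special case of the theorem of Wang, Zhong and Fan for rectangular matrices with independent entries [15].

Let $W$ be an $N\times P'$ matrix with independent uniform entries $\pm N^{-1/2}$, independent of $(\boldsymbol\xi,\boldsymbol\sigma)$, where $P'/N\to\alpha$. Let $D$ be deterministic and lower triangular. Let $\mathbf u^t$ be an entrywise Lipschitz function of $(\boldsymbol\xi,\boldsymbol\sigma,\boldsymbol\eta^0,\dots,\boldsymbol\eta^{t-1})$, and set
$$\mathbf w^t=W^{\mathsf T}\mathbf u^t-\sum_{r<t}G(t,r)\mathbf v^r,\qquad \mathbf v^t=\sum_{r\le t}D(t,r)\mathbf w^r,\qquad \boldsymbol\eta^t=W\mathbf v^t-\alpha\sum_{r\le t}D(t,r)\mathbf u^r .$$
Here $G(t,r)=\mathbb E[\partial u^t/\partial\eta^r]$ and $Q(t,r)=\mathbb E[u^tu^r]$ are computed recursively with $\eta\sim\mathcal N(0,\alpha DQD^{\mathsf T})$ independent of $(\xi,\sigma)$. If $Q$ and $D$ are nonsingular, the empirical law of $(\boldsymbol\xi,\boldsymbol\sigma,\boldsymbol\eta^0,\dots,\boldsymbol\eta^T)$ converges almost surely in Wasserstein-2 to that of $(\xi,\sigma,\eta)$.

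**Proof of Proposition 1.** Let the columns of $W$ be $\boldsymbol\xi^\mu/\sqrt N$ for $\mu\ge2$. Then
$$g^{-1}J=\boldsymbol\xi\otimes\boldsymbol\xi+WW^{\mathsf T}-(P/N)I .$$
Apply the theorem with $\mathbf u^t=f_t(\boldsymbol\sigma,m^0\boldsymbol\xi+\boldsymbol\eta^0,\dots,m^{t-1}\boldsymbol\xi+\boldsymbol\eta^{t-1})$ and $D=(I-G)^{-1}$. This choice gives $\mathbf v^t=W^{\mathsf T}\mathbf u^t$. Since $\alpha(D-I)=\Lambda$,
$$g^{-1}J\mathbf u^t=m^t\boldsymbol\xi+\boldsymbol\eta^t+\sum_{r<t}\Lambda(t,r)\mathbf u^r+o(1)$$
in norm. The $f_t$ are Lipschitz and $\|J\|$ is bounded, so these iterates agree with those of the proposition up to $o(1)$.

For the last assertion, suppose that $Q$, and hence $C$, is nonsingular up to time $t-1$. Given $(\xi,\sigma,z^0,\dots,z^{t-2})$, the variable $z^{t-1}$ is then a nondegenerate Gaussian. Under this conditioning $u^0,\dots,u^{t-1}$ are constant and $u^t$ is not. So $u^t$ is not in their span. ∎

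**Stability.** On a bounded time interval, $\|A\|$ is bounded by a constant times $\int|k|$. When $\|J\|\le C_J$, Eq. (2) is therefore Lipschitz in $(\mathbf x,A)$, and $\mathbf x(t)$ is Lipschitz in $t$, with constants independent of $N$. By Gronwall's inequality, the Euler scheme converges uniformly in $N$.

In Appendix B we also use *impulses*. An impulse of strength $b$ is the jump $A\to A+b\,\phi(\mathbf x)\otimes\phi(\mathbf x)$. Replace each of finitely many impulses by a pulse $k=b\tau/\Delta$ of duration $\Delta$. The same Gronwall estimate shows that $\mathbf x(t)$ changes by $O(\Delta)$ in norm, uniformly in $N$.

**Proof of Proposition 2.** Suppose that the entries of a program constructed so far are, up to $o(1)$, Lipschitz functions of $(\boldsymbol\sigma,\mathbf z^0,\dots,\mathbf z^{t-1})$ for an iteration with nonsingular $Q$. Entrywise operations preserve this property.

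Consider multiplying an entry by $J$. If its limit lies in the span of $u^0,\dots,u^{t-1}$, the entry is the same combination of the $\mathbf u^r$ up to $o(1)$, and the products $J\mathbf u^r$ already have the required form. Otherwise we take the entry as $\mathbf u^t$, and $Q$ stays nonsingular.

Proposition 1 thus gives limit laws for programs. They extend to local vectors because the Wasserstein space is complete. Finally, the Euler iterates become a program once their inner products are replaced by their limits. By stability, $\mathbf x(t)$ is local, also in the presence of impulses. ∎

Time averages of $\phi(\mathbf x(t))$ are local, by Riemann approximation. An odd step function of a local vector is also local, provided its jumps avoid the atoms of the limit law.

## Appendix B: Construction of the Schedule

This appendix proves Theorem 2. We work with impulses and smooth them at the end. Statements about finite $N$ hold almost surely for all large $N$. Probabilities refer to the limit laws of Proposition 2.

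### 1. The fast system

Suppose that a schedule has been fixed up to time $t_0$. Write $\mathbf x_0=\mathbf x(t_0)$, and let $X$ have its limit law. Apply finitely many impulses of strengths $b_j/\varepsilon$ at times $t_0+\varepsilon\theta_j$, with $0\le\theta_j\le\theta_{\rm end}$ and $k=0$ otherwise.

In the variables $\theta=(t-t_0)/\varepsilon$ and $B=\varepsilon A$, the dynamics between impulses is
$$\partial_\theta\mathbf x=B\phi(\mathbf x)+\varepsilon\big(J\phi(\mathbf x)-\mathbf x\big),\qquad \partial_\theta B=-\varepsilon B/\tau ,$$
and $B=O(\varepsilon)$ before the first impulse. Its counterpart at $\varepsilon=0$ and $N=\infty$ is the *fast system*
$$\partial_\theta\Psi_\theta=\sum_{j:\ \theta_j\le\theta}b_j\,\mathbb E\big[\psi_j(X)\,\phi(\Psi_\theta(X))\big]\,\psi_j,\qquad \Psi_0=\mathrm{id},\qquad \psi_j=\phi\circ\Psi_{\theta_j}. \tag{B1}$$
We call $\psi_j$ the *record* of impulse $j$. Since $\Psi_\theta-\mathrm{id}$ is a combination of records, Eq. (B1) is a finite-dimensional Lipschitz equation. All these functions are odd and Lipschitz, and $|\psi_j|\le1$.

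Put $\Psi=\Psi_{\theta_{\rm end}}$ and $\hat B=\sum_jb_j\,\psi_j(\mathbf x_0)\otimes\psi_j(\mathbf x_0)$. Empirical inner products converge to the expectations in Eq. (B1). Hence $\Psi_\theta(\mathbf x_0)$ solves the finite-$N$ equations with $\varepsilon=0$ up to $o(1)$. By Gronwall's inequality, at $t'=t_0+\varepsilon\theta_{\rm end}$,
$$\|\mathbf x(t')-\Psi(\mathbf x_0)\|\le C'\varepsilon,\qquad \|A(t')-\hat B/\varepsilon\|\le C' . \tag{B2}$$
The constant $C'$ is independent of $\varepsilon\le1$, and $N$ is taken large after $\varepsilon$ is fixed.

### 2. Writing labels into the synapses

Let $I_1<\dots<I_n$ be disjoint compact intervals in $(0,\infty)$ whose endpoints are not atoms of $|X|$. *Cell $a$* consists of the neurons with $|x_{0,i}|\in I_a$. Let $\chi$ be an odd function that has a constant value $\pm1$ on each $I_a$ and vanishes outside $\pm\bigcup_aI_a$. Put $\boldsymbol\chi=\chi(\mathbf x_0)$, with entries $\chi_i$. Call $\mathbf f\in[-1,1]^N$ *aligned* if $\langle\boldsymbol\chi,\mathbf f\rangle\ge4/5$.

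An impulse sequence for the fast system is an *$(R,\zeta)$-writing sequence* if, for every aligned $\mathbf f$ and every neuron $i$ in cell $a$,
$$\chi_i\Psi(x_{0,i})\ge2R,\qquad \chi_i(\hat B\mathbf f)_i\ge1,\qquad |\chi_i(\hat B\mathbf f)_i-c_a(\mathbf f)|\le\zeta . \tag{B3}$$
Here each $c_a(\mathbf f)$ must be a fixed linear combination of the numbers $\langle\psi_j(\mathbf x_0),\mathbf f\rangle$, with $|c_a(\mathbf f)-c_{a'}(\mathbf f)|\ge1$ for $a\ne a'$.

**Lemma 3.** *Suppose that each cell has probability at most $1/20$ and that their union has probability at least $19/20$. Then $(R,\zeta)$-writing sequences exist for all $R,\zeta>0$.*

*Proof.* By oddness we may follow only positive initial values. Write $x=\Psi_\theta(X)$. A large parameter $L$ will be chosen last.

*Amplification.* Apply an impulse of strength $1$. Then $x=X+p\,\phi(X)$, where $p$ grows at rate at least $\mathbb E\phi(X)^2>0$. Stop at $p=L$. On cell $a$, the quantity $x/L$ is within $O(1/L)$ of the interval $\phi(I_a)\subset(0,1)$.

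*The plan.* We first describe ideal operations on these intervals. Call $(m,m+1)$ *slot $m$*. A *move* takes the lowest interval, say in slot $m$, to an empty slot $m'>m$ by the reflection $y\mapsto\ell-y$ with $\ell=m+m'+1$. It also reverses the sign of that cell. The plan has three stages.

1. For $a=1,\dots,n$, move cell $a$ to slot $2n+2a$ if $\chi=-1$ on $I_a$, and to slot $a$ otherwise.
2. In increasing order, move each cell that occupies a slot $a\le n$ to slot $2n+2a$. The signs now equal $\chi$.
3. For $a=1,\dots,n$, move cell $a$ to slot $2n+2a+1$ and then to slot $5n+a$. The signs return to $\chi$ after each such pair of moves.

In a given move, let $\bar y$ be the right endpoint of the lowest interval. Note that $\ell>2\bar y$. The plan is finite, so we can fix $d>0$ with three properties. The initial intervals lie above $d$. In every move the other intervals lie above $\bar y+3d$. In every move $\ell\ge2(\bar y+d)$.

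*Realizing a move.* We maintain the following invariant between moves. On each cell, $x$ has its planned sign, $|x|/L\ge d/2$, and $|x|/L-\omega$ is close to the planned interval. The offset $\omega$ is common to all cells and is bounded in terms of the plan alone. We will show that each move adds an arbitrarily small deviation from the plan, so the total deviation can be kept below $d/2$.

Apply an impulse $-\lambda$, with record $\psi$. Later apply an impulse $+2\lambda$, with record $\psi'$. During the move,
$$x/L=x_{\rm start}/L-p\,\psi+p'\psi'+(\text{drift due to earlier impulses}),$$
where
$$L\,\partial_\theta p=\lambda\,\mathbb E[\psi\,\phi(x)],\qquad L\,\partial_\theta p'=2\lambda\,\mathbb E[\psi'\phi(x)],$$
and $p'=0$ until the second impulse. Apply the second impulse when $p=\omega+\bar y+d$, a value that is positive by the invariant. End the move when $p=\omega+\ell/2$.

First ignore the drift and the deviations, and replace the records on the cells by the signs at the times they were taken. A point of planned height $y$ in an unmoved cell then has magnitude $|x|/L=y+\omega-p+p'$. This is at least $2d$ up to the second impulse. At that time the lowest cell has crossed zero, and its magnitude $-y-\omega+p+p'$ is at least $d$.

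The unmoved cells have total probability at least $9/10$. As long as they keep their signs and have magnitude at least $d/2$, both expectations above are at least $9/10-1/10-o(1)>3/4$ as $L\to\infty$. Thus
$$\tfrac34\lambda\le L\,\partial_\theta p\le\lambda,\qquad\text{and, after the second impulse,}\qquad \tfrac32\lambda\le L\,\partial_\theta p'\le2\lambda .$$
So both magnitudes increase after the second impulse, and $p'\le\frac83p$. At the end, with $\omega'=\omega-p+p'$, they equal $y+\omega'$ and $(\ell-y)+\omega'$, as planned.

Now restore the neglected terms. The move lasts at most $\frac43(\omega+\ell/2)L/\lambda$. If the earlier impulses have total absolute strength $D$, the drift is at most $\frac43(\omega+\ell/2)D/\lambda$ for every initial value. We make it small by taking $\lambda$ large, independently of $L$. On the cells, the records differ from the signs by at most $2e^{-cLd}$, which is negligible for large $L$.

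The margins $2d$ and $d$ exceed the total deviation by more than $d/2$. By continuity in $\theta$, the estimates therefore hold throughout the move, and the invariant is preserved.

*The labels.* Let $\lambda_a$ and $\lambda_a'$ be the parameters of the two moves of cell $a$ in stage 3. Let $D_0$ be the total absolute strength used before stage 3. Each parameter may be taken as large as we like given the earlier ones, so we may require
$$\lambda_a'\ge8\lambda_a,\qquad \lambda'_{a+1}\ge8\lambda_a',\qquad \lambda_1'\ge(D_0+1)/\zeta .$$
Finish with one positive impulse whose strength is four times the total absolute strength of all previous ones.

On the cells, and up to exponentially small errors, all records from stage 3 onward equal $\boldsymbol\chi$, except for two records for each $a$. These two, $\boldsymbol\psi_a$ and $\boldsymbol\psi_a'$, have strengths $2\lambda_a$ and $-\lambda_a'$, and they equal $\boldsymbol\chi$ with cell $a$ reversed.

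For aligned $\mathbf f$, every record from stage 3 onward has inner product with $\mathbf f$ at least $\frac45-\frac2{20}-\frac1{20}-o(1)>\frac35$. Therefore
$$\kappa_a:=\lambda_a'\langle\boldsymbol\psi_a',\mathbf f\rangle-2\lambda_a\langle\boldsymbol\psi_a,\mathbf f\rangle\in\big[\tfrac14\lambda_a',\tfrac54\lambda_a'\big].$$
The two exceptional records contribute $+\kappa_a$ to $\chi_i(\hat B\mathbf f)_i$ on cell $a$, and $-\kappa_a$ on the other cells.

For large $L$ and $i$ in cell $a$, it follows that $\chi_i(\hat B\mathbf f)_i$ is within $D_0+1$ of $c_0(\mathbf f)+2\kappa_a$, where $c_0$ does not depend on $a$. The numbers $2\kappa_a$ are at least $\lambda_1'$ apart. The final impulse ensures that $\chi_i(\hat B\mathbf f)_i\ge\lambda_1'$.

Finally, divide all strengths by $\lambda_1'$ and multiply all durations by $\lambda_1'$. This leaves the records and $\Psi$ unchanged. Taking $L\ge4R/d$ gives Eq. (B3). ∎

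### 3. One multiplication by $J$

**Lemma 4.** *Let $\delta\le1/400$. Suppose that the cells have total probability at least $1-\delta$ and that $(R,\zeta)$-writing sequences exist for all $R,\zeta$. For every sufficiently large $R$, the schedule can be continued to a time $t_1$ so that*
$$\limsup_{N\to\infty}\frac1N\sum_a\sum_{i\in\text{cell }a}\big(x_i(t_1)-\chi_i\Theta_a-(J\boldsymbol\chi)_i\big)^2\le(2C_J+2)^2\delta . \tag{B4}$$
*Here the $\Theta_a\ge R/2$ are deterministic, and $|\Theta_a-\Theta_{a'}|\ge R$ for $a\ne a'$.*

*Proof.* Take $R\ge8$ so large that $64C_J^2/R^2\le\delta$ and $1-\phi(R/2)\le\sqrt\delta$. Put $\zeta=\sqrt\delta/R$. Run a writing sequence on the time scale $\varepsilon$, and then set $k=0$.

Measure time from $t'$. Let $w(t)=\int_0^te^{-(t-r)}e^{-r/\tau}dr$, and let $\bar{\boldsymbol\phi}_t$ be the average of $\phi(\mathbf x(r))$ over $[0,t]$ with this weight. By Eq. (B2),
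$$\mathbf x(t)=e^{-t}\Psi(\mathbf x_0)+\frac{w(t)}\varepsilon\hat B\bar{\boldsymbol\phi}_t+\int_0^te^{-(t-r)}J\phi(\mathbf x(r))\,dr+\mathbf e(t),\qquad\|\mathbf e(t)\|\le C'\big(\varepsilon+w(t)\big). \tag{B5}$$
The function $w$ first increases and then decreases to zero. Let $T_\varepsilon$ be the larger solution of $w=\varepsilon R$, so that $T_\varepsilon\to\infty$ as $\varepsilon\to0$. For small $\varepsilon$, the function $H(t)=2Re^{-t}+w(t)/\varepsilon$ is at least $R$ on $[0,T_\varepsilon]$.

Suppose that $\phi(\mathbf x(r))$ is aligned for all $r<t\le T_\varepsilon$. Then so is $\bar{\boldsymbol\phi}_t$. By Eq. (B3), the first two terms of Eq. (B5) contribute at least $H(t)$ to $\chi_ix_i(t)$ on the cells. For small $\varepsilon$, the last two terms together have norm at most $(2C_J/R)H(t)$.

By Markov's inequality, $\chi_ix_i(t)\ge R/2$ on the cells, apart from a fraction $16C_J^2/R^2\le\delta/4$ of all neurons. A fraction at most $2\delta$ lies outside the cells. Therefore
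$$\|\phi(\mathbf x(t))-\boldsymbol\chi\|^2\le4\delta,\qquad \langle\boldsymbol\chi,\phi(\mathbf x(t))\rangle\ge1-2\delta-2\sqrt\delta>\tfrac45 .$$
By continuity, these bounds hold on all of $[0,T_\varepsilon]$.

Stop at $t=T_\varepsilon$. The first and last terms of Eq. (B5) vanish as $\varepsilon\to0$. The integral is within $2C_J\sqrt\delta+o(1)$ of $J\boldsymbol\chi$. On cell $a$, the second term is within $R\zeta=\sqrt\delta$ of $\chi_iR\,c_a(\bar{\boldsymbol\phi}_{T_\varepsilon})$.

Fix a sufficiently small $\varepsilon$. By Proposition 2, $R\,c_a(\bar{\boldsymbol\phi}_{T_\varepsilon})$ has a deterministic limit $\Theta_a$ as $N\to\infty$. The stated bounds on $\Theta_a$ follow from the definition of a writing sequence. ∎

By Eq. (B4) and Markov's inequality, the following holds outside an event of probability $O(\sqrt\delta)$, with a constant depending only on $C_J$. The neuron lies in a cell, $|(J\boldsymbol\chi)_i|\le R/8$, and its error in Eq. (B4) is at most $\delta^{1/4}$. In that case $x_i(t_1)$ has sign $\chi_i$, and its magnitude is within $R/4$ of $\Theta_a$ and of no other label. The single number $x_i(t_1)$ thus determines the cell $a$, the sign of $x_{0,i}$, and $(J\boldsymbol\chi)_i$ up to $\delta^{1/4}$.

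### 4. Simulation of a program

Let $\mathbf V$ be a finite family of local vectors that contains $\boldsymbol\sigma$ and $J\boldsymbol\sigma$. Call it *storable* if for every $\delta>0$ there are a schedule, a time $t$ and an odd Borel map $\mathcal D$ such that
$$\mathbb P\big(|\mathcal D(X)-V|>\delta\big)\le\delta ,$$
where $(X,V)$ has the limit law of $(\mathbf x(t),\mathbf V)$. Storability is preserved when an odd Lipschitz function of $\mathbf V$ is appended. It is also preserved under the approximation that defines local vectors.

*The pair $(\boldsymbol\sigma,J\boldsymbol\sigma)$ is storable.* At $t_0=0$, take the single cell $I_1=[1/2,2]$ and $\boldsymbol\chi=\boldsymbol\sigma$. One impulse of strength $b$ gives $\hat B\mathbf f=b\,\phi(1)^2\langle\boldsymbol\sigma,\mathbf f\rangle\boldsymbol\sigma$. For large $b$ and $\theta_{\rm end}$ this is a writing sequence, so Lemma 4 applies.

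**Lemma 5.** *Let $\mathbf V$ be storable, and let $\mathbf v$ be a member of $\mathbf V$ whose limit $v$ has no atom at zero. Then $(\mathbf V,J\operatorname{sign}\mathbf v)$ is storable. Moreover, the storing state can be chosen so that $X\operatorname{sign}v$ exceeds any given constant with probability arbitrarily close to one.*

*Proof.* Fix a small $\delta$, and store $\mathbf V$ at a time $t_0$ with accuracy $\delta_0\ll\delta$. The limit of $J\boldsymbol\sigma$ is $g(M_0\xi+\sqrt\alpha Z)$, which has a bounded density. On each level set of $|X|$, the decoder takes at most two values. Hence every atom of $|X|$, including a possible atom at zero, has mass $O(\delta_0)$.

Approximate $\mathcal D$ in probability by an odd step function, then subdivide and slightly shrink its intervals. This gives cells of probability at most $1/20$, whose endpoints are not atoms, and vectors $V_a$ with the following property. With probability $1-O(\delta_0)$, the variable $|X|$ lies in some $I_a$ and $|V-V_a\operatorname{sign}X|\le2\delta_0$.

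On $I_a$, let $\chi$ be the sign of the $v$-component of $V_a$, with either choice if that component vanishes. Then
$$\mathbb P\big(\chi(X)\ne\operatorname{sign}v\big)\le O(\delta_0)+\mathbb P(|v|\le2\delta_0)\le\delta$$
for small $\delta_0$. In particular, $\limsup_N\|J\boldsymbol\chi-J\operatorname{sign}\mathbf v\|\le2C_J\sqrt\delta$.

Apply Lemmas 3 and 4. The new state determines $V_a\operatorname{sign}X$ and $J\boldsymbol\chi$ through an odd decoder, with errors that vanish in probability as $\delta\to0$. Outside an event of probability $O(\sqrt\delta)$, it has the sign of $v$ and magnitude at least $R/4$. Since $R$ may be arbitrarily large, both claims follow. ∎

Now let $\mathbf u$ be any member of a storable family. Let $\{a_j\}$ be a grid of spacing $\Delta$ on a large symmetric interval, shifted to avoid the atoms of $\sigma u$. Since $\operatorname{sign}(u-a_j\sigma)=\sigma\operatorname{sign}(\sigma u-a_j)$, the sum
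$$\frac\Delta2\sum_j\operatorname{sign}(\mathbf u-a_j\boldsymbol\sigma)$$
approximates $\mathbf u$ in norm as closely as we wish. By Lemma 5, the vectors $J\operatorname{sign}(\mathbf u-a_j\boldsymbol\sigma)$ can be appended one at a time. Because $\|J\|$ is bounded, $J\mathbf u$ can be appended as well.

By induction, the entries of any program can be appended to $(\boldsymbol\sigma,J\boldsymbol\sigma)$. Hence $(\boldsymbol\sigma,J\boldsymbol\sigma,\mathbf v)$ is storable for every local $\mathbf v$.

### 5. Holding the result

Let $\mathbf v$ be as in Theorem 2, and assume $\delta\le1/10$. Put $\varsigma_i=\operatorname{sign}v_i$, and define $x_*$ by $\phi(x_*)=0.9$.

Apply Lemma 5 once more, and then replace the impulses by sufficiently short pulses. We obtain a piecewise constant schedule and a time $T$ at which $\varsigma_ix_i\ge2x_*$ for a fraction at least $1-\delta/2$ of the neurons. The norm $\|A(T)\|$ is bounded by a deterministic constant.

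Measure time from $T$, and set $k(t)=K(1+t)$. The field that does not come from the new plasticity is
$$\mathbf n(t)=\big(J+e^{-t/\tau}A(0)\big)\phi(\mathbf x(t)).$$
Its norm is at most a constant $C_1$ that does not depend on $K$. The numbers $\int_0^\infty n_i(r)^2(1+r)^{-2}dr$ therefore have average at most $C_1^2$.

Let $\mathcal G$ be the set of neurons for which this integral is at most $C_2^2=2C_1^2/\delta$ and $\varsigma_ix_i(0)\ge2x_*$. It contains a fraction at least $1-\delta$ of the neurons. For $i\in\mathcal G$, the Cauchy–Schwarz inequality gives
$$\Big|\int_0^te^{-(t-r)}n_i(r)\,dr\Big|\le C_2(1+t)\min(1,\sqrt t).$$

Suppose that $\varsigma_ix_i\ge x_*$ on $\mathcal G$ up to time $t$. Then all two-time correlations up to $t$ are at least $0.9^3-0.1>0.6$. Since $0.6\times0.9>1/2$, every $i\in\mathcal G$ satisfies
$$\varsigma_ix_i(t)\ge2x_*e^{-t}+\frac K2\,\Pi(t)-C_2(1+t)\min(1,\sqrt t),$$
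where
$$\Pi(t)=\frac1\tau\int_0^te^{-(t-r)}\int_0^re^{-(r-r')/\tau}(1+r')\,dr'\,dr .$$

On a short interval $[0,t_*]$, the right-hand side exceeds $x_*$ for every $K\ge0$. For $t\ge t_*$, the ratio $\Pi(t)/(1+t)$ is bounded below, because it is positive and continuous and tends to one. For $K$ large enough, the right-hand side therefore exceeds $x_*$ at all times.

By continuity, no neuron of $\mathcal G$ ever reaches the level $x_*$. All of them keep the sign $\varsigma_i$ forever, which proves Theorem 2. ∎
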